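# Set-based State Estimation with a Tightness Guarantee for Piecewise Time-Invariant Model Enclosures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set-based state estimate should contain the true state without being much larger than necessary. We consider $n$-dimensional systems enclosed by an affine model with bounded (epistemic) errors and Gaussian (aleatoric) noise, whose matrices are constant on $S$ intervals up to time $t$. We propose the Multiscale Set Filter (MSF), which stores $O(S\log 2t)$ least-squares summaries and is probabilistically consistent even when the enclosure is chosen online. For an enclosure fixed in advance, its radius in every direction is at most $O(\sqrt{nS\log 2t})$ times the median radius, under the nominal model, of any estimator that is consistent for that enclosure. Without Gaussian noise the factor is $17\sqrt n$, for all $S$ and $t$. These bounds need no stability or observability, and their constants do not depend on the system. Conversely, for even $n$ and $t\ge kn$, every consistent estimator that retains $k$ linear statistics loses a factor $\Omega(\sqrt{n/\log(kn)})$ on some time-invariant system. We also determine the price of the Kalman gain used by zonotopic filters. For time-invariant systems in steady state, with $m$ bounded error channels and no Gaussian noise, its worst-case factor is $\Theta(\sqrt m\,n\log n)$, and it is $(2/\pi+o(1))\,n\ln n$ when $m=1$.

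## I. Introduction

A robot that cannot see part of its environment can still act safely if it knows a set containing the hidden state. When the models are learned, this set must absorb both the learning error (epistemic uncertainty) and the noise (aleatoric uncertainty). The Gaussian Process-Zonotopic Kalman Filter (GP-ZKF) of Li et al. [1] does so, and its zonotopes contain the state at all times with high probability. The whole state space meets the same guarantee, however. Whether the zonotopes are needlessly large is assessed in [1] only by experiment.

We ask how small a consistent set can be, and whether a recursive estimator can approach that size. Stochastic filters such as GP-EKF [2] treat the learning error as fresh noise at every step, although it need not average out. Set-based filters [1], [3], [4] treat the noise as a bounded disturbance, although it does average out. The two families select their gains by the same formula [4], [1, Thm. 2], which raises the further question of how good that gain is for sets.

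Several filters keep the two uncertainties separate [5], [6], but they optimize a one-step criterion. Cong et al. [7] bound the gap to the exact feasible set for detectable systems, with system-dependent constants. Recent data-driven methods certify coverage from calibration trajectories [8], [9]. Statistical decision theory gives estimators that are near-optimal among all estimators [10], [11], but these use the whole record and solve a program that grows with it.

For bounded noise alone, optimal filters can be designed by $\ell_1$ methods [12]. By [13], an $H_\infty$ filter designed for one scalar target of a time-invariant system with scalar noise loses a factor $O(n)$. Energy-gain bounds for the Kalman filter appear in [14]. For a static state, streaming ellipsoids lose $O(\sqrt{n\log\varkappa})$, where $\varkappa$ is an aspect ratio [15]. We know of no earlier recursive estimator that handles both uncertainties with a comparable system-independent factor.

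MSF cuts the past into cells whose lengths grow with their age. In each cell it runs a Kalman filter whose epistemic variance is scaled, roughly, by the length of the cell. Its analysis rests on a smoothing lemma: as long as the matrices stay constant, a perturbation that is small in mean square can be exchanged for one that is small at every step and has the same effect.

Our contributions are the following.

- We prove that MSF is consistent (Thm. 1). For enclosures fixed in advance, it is within $O(\sqrt{nS\log 2t})$ of every estimator that is consistent for the enclosure, and within $17\sqrt n$ without Gaussian noise (Lemma 2, Thm. 2).
- We show that $\sqrt n$ is optimal, up to a logarithm, among estimators that retain polynomially many linear statistics (Thm. 3).
- We find the sharp worst-case order of conservativeness of the steady-state Kalman gain for time-invariant systems with bounded errors (Thm. 4).

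The comparison is always with estimators that know only the enclosure. An estimator that also exploits the smoothness of the unknown functions across time may do better.

Sections II–IV give the background, the system and the benchmark. Section V describes MSF, Sec. VI proves the guarantees, and Sec. VII gives examples.

## II. Background

*Nomenclature:* $|\cdot|$ is the Euclidean norm, $a_+=\max(a,0)$, and $\Phi$ is the standard normal distribution function. The radius of a set $X$ in direction $\theta$ is
$$\operatorname{rad}_\theta X=\tfrac12\sup_{x,x'\in X}\theta^\top(x-x'),$$
with $\operatorname{rad}_\theta\emptyset=0$. A *dyadic interval* of size $\ell$, a power of two, is a set $\{a\ell,\dots,(a+1)\ell-1\}$ with $a$ an integer. Its *parent* is the dyadic interval of size $2\ell$ that contains it.

We use two standard facts. The second is the Neyman–Pearson lemma for a Gaussian shift.

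**Lemma 1.**
(i) If $\chi^2$ is chi-squared with at most $2n$ degrees of freedom, then $\mathbb E\,e^{\chi^2/4}\le2^n$.
(ii) An event of probability at most $\delta$ under $\mathcal N(\mu,I)$ has probability at most $\Phi(\Phi^{-1}(\delta)+|\mu|)$ under $\mathcal N(0,I)$.

## III. System Formulation

The system of [1] is $x_s=(f+g)(x_{s-1},u_{s-1})+w_{s-1}$ and $y_s=h(x_s,u_s)+v_s$, where $g$ and $h$ are learned and the noises are Gaussian. We work with an *enclosure* of it. For $s=1,\dots,T$,
$$x_s=A_sx_{s-1}+a_s+B_s\zeta_s,\qquad y_s=C_sx_s+c_s+D_s\zeta_s,\qquad \zeta_s=(\xi_s,\omega_s).\tag{1}$$
Here $x_s\in\mathbb R^n$. The vector $\xi_s\in\mathbb R^m$ collects the learning and linearization errors. The vector $\omega_s$ is standard Gaussian and may be absent. The initial state lies in $\hat X_0=\bar x_0+X_0$, where $X_0=-X_0$ is compact and convex. We write $\hat X_s$ for the estimate at time $s$.

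**Assumption 1.** The matrices and offsets of step $s$ are known to the estimator at time $s$. For some filtration $(\mathcal F_s)$, the matrices of step $s$ are $\mathcal F_{s-1}$-measurable, while $\omega_s$ is $\mathcal F_s$-measurable and independent of $\mathcal F_{s-1}$. On an event of probability at least $1-\delta_0$, the following holds for every $s\le T$: if $x_{s-1}\in\hat X_{s-1}$, then (1) holds with $\|\xi_s\|_\infty\le1$.

**Remark 1.** The prediction and measurement phases of [1] construct such enclosures from the Jacobians and confidence intervals of the Gaussian processes. We keep the noise Gaussian instead of adding it to the error boxes. The errors $\xi_s$ may depend on the state, and the controls may use feedback. The matrices need to change only when the previous ones cease to be valid. The offsets may change at every step.

## IV. Problem Definition

Fix $\delta\in(0,1/10]$.

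**Definition 1.** As in [1], an estimator is *$\delta$-consistent* if $\Pr[\forall t\le T:x_t\in\hat X_t]\ge1-\delta$. For an enclosure fixed in advance, it is *$\delta$-consistent for the enclosure* if this holds for every $x_0\in\hat X_0$ and every deterministic sequence with $\|\xi_s\|_\infty\le1$. The *nominal model* has $x_0=\bar x_0$ and $\xi\equiv0$.

When the controls are pairwise distinct, each such sequence is produced by fixed functions $g,h$ that stay inside the error boxes.

A solution of (1) with zero offsets and zero measurements is called *silent*. Put
$$\rho=\Phi^{-1}(1-\delta)-\Phi^{-1}(3/4).$$
Then $\rho^2\ge c\ln(1/\delta)$ for an absolute constant $c>0$. The *ambiguity set* $K_t$ consists of the final states of the silent trajectories on steps $1,\dots,t$ with
$$x_0\in X_0,\qquad \max_s\|\xi_s\|_\infty\le1,\qquad \sum_s|\omega_s|^2\le\rho^2 .$$
It is compact, convex and symmetric. Without Gaussian noise, it is a translate of the exact feasible set for nominal data. In general it limits every estimator, by a testing argument of the kind used in [10], [20].

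**Lemma 2.** Let the enclosure be fixed in advance, and let $\tilde X_t$ be $\delta$-consistent for it. For every $t\le T$ and every $\theta$, under the nominal model,
$$\Pr[\operatorname{rad}_\theta\tilde X_t\ge\operatorname{rad}_\theta K_t]\ge\tfrac12 .$$

*Proof.* Let $z$ maximize $\theta^\top z$ on $K_t$, and let $(x_0^z,\xi^z,\omega^z)$ generate it. Write $x_t(\omega)$ and $y(\omega)$ for the nominal state and measurements under noise $\omega$.

Consider the system started at $\bar x_0+x_0^z$, with errors $\xi^z$ and noise $\omega+\omega^z$. Its state is $x_t(\omega)+z$ and its measurements are $y(\omega)$. By consistency, the event $\{x_t(\omega)+z\notin\tilde X_t(y(\omega))\}$ has probability at most $\delta$ when $\omega\sim\mathcal N(-\omega^z,I)$. By Lemma 1(ii), it has nominal probability at most $1/4$.

The same holds for $-z$. With probability at least $1/2$, the set therefore contains both $x_t\pm z$. ∎

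**Problem Statement.** Design a recursive, consistent estimator such that $\operatorname{rad}_\theta\hat X_t\le\kappa_t\operatorname{rad}_\theta K_t$ for all directions and all data, with a small factor $\kappa_t$ that does not depend on the entries of the matrices.

## V. Method

At time $t$, MSF (1) partitions the past into cells, (2) summarizes each cell by a least-squares fit, and (3) intersects the constraints that the summaries impose. Dyadic storage [18] and block summaries of Kalman filters [19] are established devices. What matters here is the choice of cells and weights.

### A. Phase 1: Partition

The *breakpoints* at time $t$ are $0$, $t$, and every $s\in\{1,\dots,t-1\}$ for which steps $s$ and $s+1$ have different matrices. Let $S+1$ be their number.

A dyadic interval of size $\ell$ is *clear* if $\ell=1$ or if its distance to every breakpoint is at least $\ell$. The *cells* $I_0=\{0\},I_1,\dots,I_M=\{t\}$ are the maximal clear intervals in $\{0,\dots,t\}$, listed in order. The matrices are constant on the steps of each cell.

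**Lemma 3.**
(i) The cells partition $\{0,\dots,t\}$, and each breakpoint forms a cell by itself.
(ii) The sizes of adjacent cells differ by a factor of at most two.
(iii) For each $\ell$, at most $6(S+1)$ dyadic intervals of size $\ell$ have a parent that is not clear. Hence $M\le12S\log_2(2t)$.

*Proof.* Dyadic intervals are nested or disjoint, and singletons are clear. A larger interval that contains a breakpoint is not clear. This gives (i).

If a cell has size $\ell\ge2$, the two adjacent dyadic intervals of size $\ell/2$ are at distance at least $\ell/2$ from all breakpoints. They are therefore clear, which gives (ii).

At most three dyadic intervals of size $2\ell$ are at distance less than $2\ell$ from a given breakpoint. The parent of a cell is not clear, and at most $\log_2(2t)$ sizes occur. This gives (iii). ∎

### B. Phase 2: Summary

*1) Silent segments.* Fix matrices $(A,B,C,D)$ and weights $\lambda\in(0,\infty)^m$. On noise sequences of length $L$, define
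$$\|\zeta\|_\lambda^2=\sum_{r=1}^L\Big(\sum_{j=1}^m\lambda_j\xi_{r,j}^2+\rho^{-2}|\omega_r|^2\Big).$$

The *ends* of a segment of $L$ steps are the pair $(x_0,x_L)$. Let $N_L$ be the space of noise sequences of silent segments. Let $N_L^0$ be the subspace coming from silent segments whose ends are both zero. Let $V_{L,\lambda}$ be the orthogonal complement of $N_L^0$ in $N_L$. The ends lie in $\mathbb R^{2n}$, so $\dim V_{L,\lambda}\le2n$.

By subtracting a silent segment with zero ends, we can replace the noise of any silent segment by its projection onto $V_{L,\lambda}$. We call this *straightening*. It preserves the ends, and it yields the silent segment of least norm with those ends.

For an orthonormal basis $(\xi^i,\omega^i)$ of $V_{L,\lambda}$, put $\tau_L(r,j)=\sum_i(\xi^i_{r,j})^2$. Then
$$\xi_{r,j}^2\le\tau_L(r,j)\,\|\zeta\|_\lambda^2\quad(\zeta\in V_{L,\lambda}),\qquad \sum_{r,j}\lambda_j\tau_L(r,j)\le2n.\tag{2}$$

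*2) Choosing the weights.* We use a log-determinant argument in the manner of Lewis [17].

**Lemma 4.** For all matrices and every integer $\ell\ge1$, there are weights $\lambda^{(\ell)}$ such that
$$\ell\sum_j\lambda^{(\ell)}_j\le3n,\qquad \sum_{L=1}^{3\ell}\sum_{r=1}^L\tau_L(r,j)\le3\ell^2\quad\text{for all }j.\tag{3}$$

*Proof.* Let $Q_L(\lambda)$ be the matrix, in a fixed basis, of the positive definite form $\min_{\zeta^0\in N_L^0}\|\zeta+\zeta^0\|_\lambda^2$ on $N_L/N_L^0$. It is smooth in $\lambda$. The derivative of the form in $\lambda_j$ is $\sum_r\xi_{r,j}^2$, evaluated at the minimizer. Taking the trace in an orthonormal basis gives
$$\partial_j\ln\det Q_L(\lambda)=\sum_r\tau_L(r,j).$$

Now maximize
$$\frac1{3\ell}\sum_{L=1}^{3\ell}\ln\det Q_L(\lambda)-\ell\sum_j\lambda_j\qquad\text{subject to }\lambda_j\ge\frac n{m\ell}.$$
The first term grows at most logarithmically, so a maximizer exists. There, $\bar\tau_j=\frac1{3\ell}\sum_{L,r}\tau_L(r,j)$ satisfies $\bar\tau_j\le\ell$, with equality unless $\lambda_j=n/(m\ell)$. This proves the second inequality. It also gives $\ell\sum_j\lambda_j\le\sum_j\lambda_j\bar\tau_j+n$, which is at most $3n$ by (2). ∎

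The program is concave and does not involve the measurements. We fix a measurable choice of maximizer.

**Remark 2.** The closed form $\lambda_j^{(\ell)}=2n/\ell$ satisfies (3) with $2nm$ in place of $3n$. It amounts to multiplying the epistemic variance by $\ell/(2n)$, and it costs a further factor $O(\sqrt m)$ in Thm. 2.

*3) The summary.* Let $I=\{p+1,\dots,q\}$ be a dyadic interval of size $\ell$ on which the matrices are constant. Let $\lambda_I$ be the coordinatewise maximum of $\lambda^{(\ell/2)},\lambda^{(\ell)},\lambda^{(2\ell)}$, omitting the first if $\ell=1$. By (3),
$$\ell\sum_j\lambda_{I,j}\le b^2,\qquad b:=\sqrt{11n}.\tag{4}$$

Among all solutions of (1) on $I$ that reproduce the measurements, with $x_p$ free, take those that minimize $\|\zeta\|_{\lambda_I}$. Let $\hat e_I\in\mathbb R^{2n}$ be the ends of such a solution, choosing the pair of least Euclidean norm. If no solution exists, MSF returns the empty set.

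For $e\in\mathbb R^{2n}$, let $\|e\|_I$ be the least value of $\|\zeta\|_{\lambda_I}$ over silent segments on $I$ with ends $e$, or $+\infty$ if there are none. The *summary* of $I$ is the pair $(\hat e_I,\|\cdot\|_I)$.

Let $U_I$ be the space of $\omega$-components of $V_{\ell,\lambda_I}$. Let $\chi_I$ be the Euclidean norm of the orthogonal projection of $\omega_I=(\omega_s)_{s\in I}$ onto $U_I$.

**Lemma 5.** If the true trajectory satisfies (1) on $I$ with $\|\xi_s\|_\infty\le1$, then $\|(x_p,x_q)-\hat e_I\|_I\le b+\chi_I/\rho$.

*Proof.* Let $\zeta$ be the true noise. The noise sequences that reproduce the measurements form $\zeta+N_\ell$. The true segment minus the fitted one is therefore silent, and its noise is the projection of $\zeta$ onto $N_\ell$. After straightening, its noise is the projection of $\zeta$ onto $V_{\ell,\lambda_I}$.

The projection of $(\xi,0)$ has norm at most $b$ by (4). A unit vector $(\xi',\omega')\in V_{\ell,\lambda_I}$ has $\omega'\in U_I$ and $|\omega'|\le\rho$. Its inner product with $(0,\omega_I)$ is thus $\rho^{-2}\langle\omega',\omega_I\rangle\le\chi_I/\rho$. ∎

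### C. Phase 3: Intersection

Set $R_t=0$ if there is no Gaussian noise. Otherwise set
$$R_t^2=\frac4{\rho^2}\Big(nM+2S\ln(2t)+\ln\frac1\delta\Big).$$

Introduce a state variable at the last time of each cell, and write $e_I=(x_p,x_q)$ for a cell $I=\{p+1,\dots,q\}$. The estimate $\hat X_t$ is the set of $x_t$ for which the other variables can be chosen so that
$$x_0\in\hat X_0,\qquad \sum_{i=1}^M\big(\|e_{I_i}-\hat e_{I_i}\|_{I_i}-b\big)_+^2\le R_t^2.\tag{5}$$
This set is convex. If $\hat X_0$ is a box, evaluating its support function is a second-order cone program with $O(nM)$ variables.

The summaries are computed recursively. The least cost of a partly processed interval is a quadratic function, on an affine subspace, of its first and current states. This function takes $O(n^2)$ numbers to store and one elimination step to update.

MSF runs one such recursion for each size $\ell\le t$, and abandons the current interval if the matrices change inside it. It discards a finished summary once the parent interval is clear, since a clear interval remains clear. By Lemma 3(iii), MSF stores $O(S\log2t)$ summaries and performs $O(\log2t)$ updates per step. These counts exclude computing the weights and solving (5).

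## VI. Theoretical Guarantees

We first prove that MSF is consistent and tight. We then bound what any estimator based on linear statistics can achieve, and finally analyze the Kalman gain.

**Theorem 1.** Under Assumption 1, MSF is $(\delta_0+\delta)$-consistent.

*Proof.* For every dyadic interval $I=\{p+1,\dots,q\}\subset\{1,\dots,T\}$, define $\chi_I$ using the matrices of step $p+1$. The space $U_I$ is $\mathcal F_p$-measurable and has dimension at most $2n$. Lemma 1(i) gives $\mathbb E[e^{\chi_I^2/4}\mid\mathcal F_p]\le2^n$.

Fix a deterministic candidate set $Z$ of breakpoints, with largest element $t$ and $S$ nonzero elements. Its cells are deterministic and disjoint. Successive conditioning and Markov's inequality give
$$\Pr\Big[\sum_{i=1}^M\chi_{I_i}^2>\rho^2R_t^2\Big]\le\delta\,(2t)^{-2S}\le\delta\prod_{z\in Z\setminus\{0\}}\frac1{4z^2}.$$
The sum of the right side over all $Z$ is at most $\delta(e^{\pi^2/24}-1)<\delta$. With probability at least $1-\delta$, therefore, $\sum_i\chi_{I_i}^2\le\rho^2R_t^2$ holds for the realized cells at every time. Without Gaussian noise this is trivial.

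Intersect this event with that of Assumption 1, and use induction on $t$. If $x_s\in\hat X_s$ for all $s<t$, then (1) holds with $\|\xi_s\|_\infty\le1$ for all $s\le t$. By Lemma 5 the true states satisfy (5), so $x_t\in\hat X_t$. ∎

The summaries control errors only in mean square, whereas $K_t$ requires a bound at every step. The next lemma closes this gap. Averaging the diagonal of a projector over time shifts is an idea from signal recovery under shift-invariance [16]. Here it is applied to perturbations with prescribed ends, on all scales at once.

**Lemma 6 (smoothing).** Consider a silent trajectory on steps $1,\dots,t$ whose noise has norm $J_i$ on cell $I_i$, in the weights $\lambda_{I_i}$. There is a silent trajectory with the same $x_0$ and $x_t$ whose noise $(\bar\xi,\bar\omega)$ satisfies
$$\max_s\|\bar\xi_s\|_\infty^2\le24\max_iJ_i^2,\qquad \sum_s|\bar\omega_s|^2\le\rho^2\sum_iJ_i^2 .$$

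*Proof.* Choose independent cuts $t_i$, uniform on $I_i$. Then $t_0=0$ and $t_M=t$. For $0\le i<M$, *window* $i$ consists of the steps $t_i+1,\dots,t_{i+1}$. Write $\ell_i=|I_i|$.

Every breakpoint is a cut, by Lemma 3(i), so the matrices are constant on each window. By Lemma 3(ii), window $i$ has length at most $3\ell_i$. Also, the weights $\lambda^{(\ell_i)}$ for its matrices are dominated by the cell weights at each of its steps.

Straighten window $i$ in the weights $\lambda^{(\ell_i)}$, for every $i$. The states at the cuts do not change, so we obtain a random silent trajectory with the same $x_0$ and $x_t$. Call its noise $(\xi',\omega')$. Straightening does not increase norms, so $\sum_s|\omega'_s|^2\le\rho^2\sum_iJ_i^2$. Each window meets at most two cells, so its squared norm is at most $2J^2$, where $J=\max_iJ_i$.

Fix a step $s$ and a channel $j$. Only two windows can contain $s$; let window $i$ be one of them. Whenever it contains $s$, its matrices are those of step $s$. If it has length $L$ and contains $s$ at position $r$, then (2) gives
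$$(\xi'_{s,j})^2\le2J^2\tau_L(r,j).$$
The pair $(L,r)$ determines both cuts, so it has probability at most $1/(\ell_i\ell_{i+1})\le2/\ell_i^2$. By (3), this window contributes at most
$$\frac2{\ell_i^2}\cdot3\ell_i^2\cdot2J^2=12J^2$$
to $\mathbb E(\xi'_{s,j})^2$. Hence $\mathbb E(\xi'_{s,j})^2\le24J^2$.

The expectation of the random trajectory is silent and has the same $x_0$ and $x_t$. Jensen's inequality gives both bounds. ∎

**Theorem 2.** For every enclosure (1), all data, all $t$ and all $\theta$,
$$\operatorname{rad}_\theta\hat X_t\le\kappa_t\operatorname{rad}_\theta K_t,$$
where
$$\kappa_t=\max\{5(b+R_t),\ \sqrt M\,b+R_t\}=O\big(\sqrt{nS\log2t}\big).$$
The implied constant is absolute. Without Gaussian noise, one can take $\kappa_t=5b\le17\sqrt n$.

Consequently, if the enclosure is fixed in advance, every estimator that is $\delta$-consistent for it has, with nominal probability at least $1/2$, a radius at least $1/\kappa_t$ times the largest radius MSF can return in that direction.

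*Proof.* Take two solutions of (5), with final states $x$ and $x'$, and form half their difference. Its initial state lies in $X_0$. By the triangle inequality, its ends on $I_i$ have norm at most $b+\gamma_i$, where $\gamma_i\ge0$ and $\sum_i\gamma_i^2\le R_t^2$.

Fill each cell with a silent segment of least norm. This gives a silent trajectory ending at $(x-x')/2$, with
$$\max_iJ_i\le b+R_t,\qquad \Big(\sum_iJ_i^2\Big)^{1/2}\le\sqrt M\,b+R_t .$$
Lemma 6 shows that $(x-x')/2\in\kappa_tK_t$. Without Gaussian noise only the first bound is needed, and $R_t=0$.

The order of $\kappa_t$ follows from Lemma 3(iii) and $\rho^2\ge c\ln(1/\delta)$. The last claim is Lemma 2. ∎

For an enclosure fixed in advance whose measurements can always be reproduced, MSF uses the data only through the $2nM$ coordinates of the $\hat e_I$. These are affine in the measurements. The center of a Kalman or zonotopic filter consists of $n$ such statistics.

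**Theorem 3.** Let $n$ be even, $k\ge1$ and $t\ge kn$. There is a time-invariant enclosure with $n$ states, one sensor and no Gaussian noise with the following property. Suppose a deterministic estimator is $\delta$-consistent for it, and its output $\tilde X_t$ depends on $y_1,\dots,y_t$ only through $k$ linear functionals. Then, for nominal data and some $\theta$,
$$\operatorname{rad}_\theta K_t\le1,\qquad \operatorname{rad}_\theta\tilde X_t\ge\frac{\sqrt n}{4\sqrt{\ln(4kn)}} .$$

*Proof.* Let $A$ be block diagonal, with rotations by angles $\varphi_1,\dots,\varphi_{n/2}$. Let $\hat X_0$ be the unit ball, $x_s=Ax_{s-1}$, and $y_s=d^\top x_s+\xi_s$ with $d=(1,0,\dots,1,0)^\top$. With $d_s=A^{t-s}d$, we have $y_s=d_s^\top x_t+\xi_s$ and $d_s^\top d_{s'}=\psi(s-s')$, where $\psi(i)=\sum_j\cos(i\varphi_j)$.

Put $u=\sqrt{n\ln(4kn)}$. For independent uniform angles and $i\ne0$, Hoeffding's inequality gives $\Pr[|\psi(i)|>u]\le1/(2kn)$. Hence $\mathbb E(|\psi(i)|-u)_+\le1/(4k)$. Since $\psi(0)=n/2\le t/(2k)$, we can fix angles such that
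$$\sum_{|i|<t}(|\psi(i)|-u)_+\le t/k.\tag{6}$$

Let $\mathcal L\subset\mathbb R^t$ be the span of the functionals. By Auerbach's lemma, $\mathcal L$ has a basis of $\ell_1$-unit vectors $\alpha^i$ whose coefficient functionals have norm one. Put $\mu_s=\sum_i|\alpha^i_s|$. Then $\sum_s\mu_s\le k$, and $|\alpha_s|\le\|\alpha\|_1\mu_s$ for all $\alpha\in\mathcal L$.

Averaging over $s^*\in\{1,\dots,t\}$ and using (6), we find $s^*$ with $\sum_s\mu_s(|\psi(s-s^*)|-u)_+\le1$. Take $\theta=d_{s^*}$. The measurement at time $s^*$ shows that $\operatorname{rad}_\theta K_t\le1$.

For $\alpha\in\mathcal L$ we have $|\theta^\top\sum_s\alpha_sd_s|\le(u+1)\|\alpha\|_1$. Since $|\theta|\le u$,
$$\frac n2=|\theta|^2\le(u+1)\Big(\big|\theta-\textstyle\sum_s\alpha_sd_s\big|+\|\alpha\|_1\Big).$$
By convex duality, the minimum of the last bracket over $\mathcal L$ equals
$$\max\{\theta^\top x:\ |x|\le1,\ \|\xi\|_\infty\le1,\ (d_s^\top x+\xi_s)_s\perp\mathcal L\}.$$
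A maximizer and its negative give the same statistics as $y=0$. The output for $y=0$ must contain both states, so its radius is at least $n/(2(u+1))\ge n/(4u)$. ∎

For $k$ polynomial in $n$, this is within $O(\sqrt{\log n})$ of the factor in Thm. 2 for the same system.

We now turn to the zonotopic Kalman filter (ZKF) [4], on which GP-ZKF is built. Consider a time-invariant enclosure without Gaussian noise, as results once the noise has been boxed. Put $C'=CA$ and $D'=CB+D$. A gain $\Gamma$ gives the error recursion
$$e_s=Fe_{s-1}+G\xi_s,\qquad F=A-\Gamma C',\quad G=B-\Gamma D'.$$
It is a *steady-state Kalman gain* if $F$ is Schur stable and
$$P=FPF^\top+GG^\top,\qquad FPC'^\top+GD'^\top=0\tag{7}$$
for some $P$. With this gain and no order reduction, the centered zonotopes converge to
$$Z_\infty=\bigoplus_{k\ge0}F^kG\,[-1,1]^m .$$

Let $\Lambda_n=\frac2\pi n\ln n+15n$.

**Theorem 4.**
(i) Consider a time-invariant enclosure without Gaussian noise that has a steady-state Kalman gain, and let $X_0$ have nonempty interior. Then $Z_\infty\subset\sqrt m\,\Lambda_nK_t$ for all large $t$. If Euclidean unit balls replace the cubes in both $Z_\infty$ and $K_t$, the factor is $\Lambda_n$.

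(ii) For every $m$ there are such enclosures, with $m$ sensors, and directions $\theta$ for which, for all large $t$,
$$\operatorname{rad}_\theta Z_\infty\ge\max\{1,\sqrt m/2\}\,\big(\tfrac2\pi-o(1)\big)\,n\ln n\cdot\operatorname{rad}_\theta K_t .$$
Here $o(1)\to0$ as $n\to\infty$, uniformly in $m$.

The proof reduces both parts to the following lemma, which is proved in the Appendix. A subspace of $\ell_2(\mathbb N_0;\mathbb R^m)$ is *shift-invariant* if it is preserved by $(p_0,p_1,\dots)\mapsto(p_1,p_2,\dots)$. We write $\mathbf 1_kv$ for the sequence equal to $v$ at index $k$ and zero elsewhere.

**Lemma 7.** Let $\Pi$ be the orthogonal projection onto a shift-invariant subspace of dimension $n\ge1$.

(a) In orthonormal coordinates, the subspace is $\{(G^\top(F^\top)^j\eta)_{j\ge0}:\eta\in\mathbb R^n\}$, with $F$ stable and $FF^\top+GG^\top=I$. The sequence $\Pi(\mathbf 1_kv)$ corresponds to $\eta=F^kGv$.

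(b) For all $k$ and all unit vectors $v$, we have $\sum_j|(\Pi(\mathbf 1_kv))_j|\le\Lambda_n$.

(c) For $m=1$ and $1\le k<n$, there is such a subspace with $F$ invertible and $\|\Pi\mathbf 1_k\|_1\ge\frac2\pi(n-k)\ln(k+1)$.

*Proof of Theorem 4.* (i) Let $\mathcal G\xi=\sum_kF^kG\xi_k$, so that $P=\mathcal G\mathcal G^*$. The range of $\mathcal G^*$ is shift-invariant and has dimension at most $n$. Its orthogonal projection is $\Pi=\mathcal G^*P^+\mathcal G$, where $P^+$ is the pseudoinverse. This formula extends to bounded sequences.

Given $e=\mathcal G\xi\in Z_\infty$, put $\eta=P^+e$ and define
$$x_{t-k}=P(F^\top)^k\eta,\qquad \xi'_{t-k}=G^\top(F^\top)^k\eta=(\Pi\xi)_k .$$
By the second equation of (7), $C'x_{s-1}+D'\xi'_s=0$. By the first, $Ax_{s-1}+B\xi'_s=Fx_{s-1}+G\xi'_s=x_s$. The trajectory is thus silent, and it ends at $P\eta=e$.

Since $\Pi$ is symmetric, Lemma 7(b) gives $|(\Pi\xi)_k|\le\Lambda_n\sup_j|\xi_j|$. This is at most $\sqrt m\,\Lambda_n$ for cubes and at most $\Lambda_n$ for balls. Finally, $x_0\to0$ as $t\to\infty$, uniformly over $Z_\infty$. This proves (i).

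(ii) Take $(F,G)$ from Lemma 7(c) with $k=\lceil n/\ln n\rceil$. If $m=1$, let $\nu=1$. Otherwise let $\nu\in\mathbb R^m$ be the unit vector with $\nu_1=1/\sqrt2$ and equal positive remaining entries. Then $\nu_1\|\nu\|_1\ge\max\{1,\sqrt m/2\}$. Consider
$$x_s=(F^\top)^{-1}x_{s-1},\qquad y_s=\nu G^\top x_s+\xi_s .$$
The gain $\Gamma=G\nu^\top$ has closed-loop matrix $(I-GG^\top)(F^\top)^{-1}=F$ and noise matrix $-G\nu^\top$. These satisfy (7) with $P=I$.

For $\theta=F^kG$, Lemma 7(a) gives $\operatorname{rad}_\theta Z_\infty=\|\nu\|_1\|\Pi\mathbf 1_k\|_1$. On the other hand, $\theta^\top x_t=G^\top x_{t-k}$. The first sensor at time $t-k$ therefore gives $\operatorname{rad}_\theta K_t\le1/\nu_1$ for $t>k$. ∎

In steady state with bounded errors, the Kalman gain is thus never worse than a factor that depends only on the dimensions. In the worst case, it is much more conservative than the $17\sqrt n$ of MSF.

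## VII. Examples

Three examples show why Gaussian noise and transients call for more than one gain. In each of them MSF loses at most $O(\sqrt{\log 2t})$, by Thm. 2.

*Boxing the noise.* Let $x\in[-1,1]$ be constant and $y_s=x+\omega_s$. GP-ZKF replaces $\omega_s$ by an interval of radius at least one. Each Kalman update forms a convex combination of radii, so the radius never falls below one. Yet $K_t$ has radius at most $\rho/\sqrt t$.

*Transients.* Let $x\in[-1,1]$ be constant and $y_s=x+\sqrt T\,\xi_s$. At time $T$, the Kalman weights are $1/2$ on the prior and $1/(2T)$ on each measurement. The ZKF radius is $(1+\sqrt T)/2$, although $K_T\subset[-1,1]$. Thm. 4(i) therefore needs the steady state.

*Inflating the epistemic variance.* Take two scalar states with uninformative priors, one constant and one free to change at every step. Each has one sensor with standard Gaussian noise and another with error at most $T^{-1/4}$. A Kalman filter with a single inflation factor gives the second sensor the same weight $\alpha$ for both states. At time $T$, the first state has worst-case bias $\alpha T^{-1/4}$, while $K_T$ has radius at most $\rho T^{-1/2}$ in that coordinate. The second has Gaussian error with standard deviation $1-\alpha$, while the radius is at most $T^{-1/4}$. For fixed $\delta$, every $\alpha$ loses $\Omega(T^{1/4})$ on one of the two states.

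## VIII. Conclusion and Future Work

For piecewise time-invariant enclosures, consistency can be combined with a tightness guarantee that does not depend on the entries of the system matrices. Scaling the epistemic variance with the time scale gives the factor $O(\sqrt{nS\log2t})$, or $17\sqrt n$ for bounded errors alone. For bounded errors, the dependence on $n$ is nearly optimal among estimators that retain polynomially many linear statistics. The steady-state Kalman gain loses $\Theta(\sqrt m\,n\log n)$ in the worst case.

We have not optimized the constants or evaluated MSF experimentally. When the system must be relinearized at almost every step, the memory and the Gaussian-case factor grow with $S$, and we do not claim that this dependence is optimal. It also remains open to compete with estimators that use the smoothness of the learning error across time.

## Appendix: Proof of Lemma 7

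**(a)** Identify the subspace isometrically with $\mathbb R^n$. Let $F^\top$ represent the shift, and let $G^\top$ represent evaluation at index zero. The squared norm of a sequence is that of its first entry plus that of its shift, so $GG^\top+FF^\top=I$. Powers of the shift tend to zero, so $F$ is stable. The inner product of $\mathbf 1_kv$ with the sequence of $\eta$ is $(F^kGv)^\top\eta$, which identifies the projection.

**(b)** Let $p=\Pi(\mathbf 1_kv)$ and $\hat p(z)=\sum_jp_jz^j$.

*Step 1: reduction to the unit circle.* This step follows Boyd and Doyle [13]. The Hankel operator $(p_{i+j})_{i,j\ge0}$ has norm at most $\sup_{|z|=1}|\hat p(z)|$. Its columns are shifts of $p$, so its rank is at most $n$. Its diagonal and first superdiagonal show that $\sum_i|p_{2i}|$ and $\sum_i|p_{2i+1}|$ are each at most its nuclear norm. Hence
$$\sum_j|p_j|\le2n\sup_{|z|=1}|\hat p(z)|.\tag{8}$$

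*Step 2: an all-pass function.* Complete $[F\ \ G]$ to an orthogonal matrix $\begin{bmatrix}F&G\\H&E\end{bmatrix}$, and put
$$\Theta(z)=E+zH(I-zF)^{-1}G=\sum_j\Theta_jz^j .$$
Apply the orthogonal matrix to $(x,u)$ with $x=z(I-zF)^{-1}Gu$. This gives $|\Theta(z)u|^2=|u|^2+|x|^2-|x/z|^2$. So $\Theta$ is contractive in the disc and unitary on the circle.

The relations $H^\top H=I-F^\top F$ and $E^\top H=-G^\top F$ give, for $|z|=1$,
$$z\,\Theta(z)^*H(I-zF)^{-1}=G^\top(I-\bar zF^\top)^{-1}.$$
Multiply on the right by $F^kGv$. By (a),
$$|\hat p(\bar z)|=\Big|\sum_{j>k}\Theta_jz^jv\Big|\le1+\Big\|\sum_{j\le k}\Theta_jz^j\Big\|.\tag{9}$$

Moreover, $\Theta'(z)=H(I-zF)^{-1}\cdot(I-zF)^{-1}G$. By Parseval's identity, each factor has mean squared Frobenius norm $n$ on the circle. The Cauchy–Schwarz inequality then gives
$$\int_0^{2\pi}\|\Theta'(e^{i\varphi})\|\,d\varphi\le2\pi n.\tag{10}$$

*Step 3: partial sums.* We integrate by parts, as in the work of LeVeque and Trefethen [22] and Spijker [23] on the Kreiss matrix theorem. After a rotation we may take $z=1$. For $k=0$ the partial sum has norm at most one, so let $k\ge1$ and $\varepsilon=1/(2(k+1))$. Then
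$$\sum_{j\le k}\Theta_j=\frac1{2\pi i}\oint\frac{\Theta(z)}{z^{k+1}(1-z)}\,dz,$$
where the contour is the boundary of $\{|z|<1,\ |1-z|>\varepsilon\}$. Put $\varphi_1=\min\{\pi,n/(k+1)\}$ and split the contour into three parts.

- On the small arc $|1-z|=\varepsilon$, we have $|z|^{-k-1}\le2$, and the length is at most $\pi\varepsilon$. It contributes at most $1$.
- The arcs of the unit circle with $|\varphi|\le\varphi_1$ contribute at most
$$\frac1\pi\int_\varepsilon^{\varphi_1}\frac{d\varphi}{2\sin(\varphi/2)}=\frac1\pi\ln\frac{\tan(\varphi_1/4)}{\tan(\varepsilon/4)}\le\frac1\pi\ln\frac{8n}\pi .$$
- If $\varphi_1<\pi$, the arc $[\varphi_1,2\pi-\varphi_1]$ remains. There $|1-e^{i\varphi}|^{-1}\le q:=\pi(k+1)/(2n)$, and $(1-e^{i\varphi})^{-1}$ has total variation $\cot(\varphi_1/2)\le2q$. Integrating $e^{-ik\varphi}$ by parts and using (10) bounds the contribution by $q(4+2\pi n)/(2\pi k)\le\pi+2/n$.

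The total is at most $\frac1\pi\ln n+6.5$. With (8) and (9), this proves (b).

**(c)** Identify sequences with power series in the Hardy space $H^2$. For a real Blaschke product $\Theta$ of degree $d$, the space $H^2\ominus\Theta H^2$ is shift-invariant and has dimension $d$. Let $\Pi_\Theta$ be its projection. If $\Theta(0)\ne0$, the space contains no nonzero constant, so the shift is invertible on it. Write $s_k(\Theta)=\sum_{j\le k}\Theta_j$.

We start from Landau's extremal function [21]. Let $\gamma_j=\binom{2j}j4^{-j}$ and $Q(z)=\sum_{j\le k}\gamma_jz^j$. The coefficients are positive and strictly decreasing, so $Q$ has no zero in the closed disc by the Eneström–Kakeya theorem. Thus $\Theta^0(z)=z^kQ(1/z)/Q(z)$ is a real Blaschke product of degree $k$, with $\Theta^0(0)\ne0$.

Since $Q^2$ agrees with $1/(1-z)$ up to order $k$, the number $s_k(\Theta^0)$ is the coefficient of $z^k$ in $\Theta^0Q^2=z^kQ(1/z)Q(z)$. Wallis's inequality gives $\gamma_j^2\ge1/(\pi(j+1))$, so
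$$s_k(\Theta^0)=\sum_{j\le k}\gamma_j^2>\frac1\pi\ln(k+1).$$

Now multiply any real Blaschke product $\Theta$ by $\psi_a(z)=(z-a)/(1-az)$, with $0<a<1$. The space gains the orthogonal unit vector $\sqrt{1-a^2}\,\Theta(z)/(1-az)$. Therefore
$$\Pi_{\Theta\psi_a}\mathbf 1_k-\Pi_\Theta\mathbf 1_k=(1-a^2)\Big(\sum_{j\le k}\Theta_ja^{k-j}\Big)\frac{\Theta(z)}{1-az}.$$
As $a\to1$, every coefficient on the right tends to zero. The sum of the coefficients tends to $2s_k(\Theta)\Theta(1)$, and $|\Theta(1)|=1$. Since $\Pi_\Theta\mathbf 1_k$ is a fixed summable sequence,
$$\liminf_{a\to1}\|\Pi_{\Theta\psi_a}\mathbf 1_k\|_1\ge\|\Pi_\Theta\mathbf 1_k\|_1+2|s_k(\Theta)| .$$
Also $\psi_a\to-1$ coefficientwise, so $|s_k(\Theta\psi_a)|\to|s_k(\Theta)|$.

Starting from $\Theta^0$, append $n-k$ such factors, each with $a$ close enough to one. Each factor keeps $|s_k|$ above $\frac1\pi\ln(k+1)$ and raises the norm by at least $\frac2\pi\ln(k+1)$. The value at zero remains nonzero. This proves (c). ∎
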